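\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Nb}{\mathbf N}
\newcommand{\Tb}{\mathbf T}
\newcommand{\Ub}{\mathbf U}
\newcommand{\Wb}{\mathbf W}
\newcommand{\Xb}{\mathbf X}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Db}{\boldsymbol\Delta}
\newcommand{\cb}{\mathbf c}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\eps}{\varepsilon}
\newcommand{\half}{\frac{1}{2}}
\newcommand{\qed}{\hspace*{\fill}$\square$}

\begin{document}

\title{On MMSE estimation and shaping \\ in the mod-$\Lambda$ channel: \\
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
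\maketitle

\begin{abstract}
We give a short proof that Forney's lower bound on mod-$\Lambda$ capacity
approaches the Gaussian capacity if and only if the lattices are good for
shaping and the estimators are asymptotically MMSE. His claim that these
conditions are necessary for the mod-$\Lambda$ capacity itself is false as
stated. We give counterexamples and a corrected converse.
\end{abstract}

\section{Introduction}

Erez and Zamir \cite{EZ04} showed that reducing the output of an additive
white Gaussian noise (AWGN) channel modulo a lattice $\Lambda$ costs
asymptotically nothing, provided that $\Lambda$ is good for shaping and the
output is first scaled by the minimum-mean-squared-error (MMSE) factor.
Forney \cite{F03} extended their lower bound to an arbitrary estimator $f$
(his Theorem 1). As his main result (his Theorem 3), he asserted that good
shaping and MMSE estimation are necessary as well as sufficient. His argument
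for necessity is a sketch based on a Gaussian approximation principle, and we
know of no complete version of it.

Our aim is a short and complete treatment of both directions. One chain of
entropy inequalities gives the lower bound, together with an upper bound. One
change of variables then replaces the Gaussian approximation principle. The
whole argument is in Section 2.2.

The lower bound and sufficiency are proved at full strength. Necessity is not
proved as Forney stated it, because both halves of that statement are false
(Section 2.3). We prove it under the hypothesis, implicit in his sketch, that
the lower bound is asymptotically tight. His two conditions imply this
hypothesis, so it excludes no case in which his conclusion holds.

Section 2.4, which is not needed for the short proof, shows what is true
without that hypothesis. Good shaping is necessary and sufficient to approach
capacity \emph{uniformly} over all signal-to-noise ratios (SNRs). For lattices
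that are good for shaping, capacity is approached at a given SNR exactly when
$f$ is asymptotically MMSE modulo $\Lambda$, up to an offset that carries
negligible information about the channel output.

The closest earlier work is \cite{EZ04, F03}. Erez and Zamir later noted that
the ideal criterion for $f$ is minimum error entropy \cite{EZ08}, and Zamir
\cite{Z14} studied the information lost in the modulo operation. The simplified
proof of Ordentlich and Erez \cite{OE12} addresses a different question, the
existence of good nested lattice codes. Other borrowed ideas are credited where
they are used.

\section{Lattice-based transmission over the AWGN channel}

The channel is $\Yb = \Xb + \Nb$ in $\R^N$. The input has average energy $S_x$
per dimension, and $\Nb$ is independent iid zero-mean Gaussian noise of
variance $S_n$. Logarithms are natural. Put
$$
S_y = S_x + S_n, \qquad \alpha = S_x/S_y, \qquad S_e = \alpha S_n .
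$$
The capacity is $C = \half \log (S_y/S_n) = \half \log (S_x/S_e)$ nats per
dimension. Limits refer to a sequence of lattices and estimators, with $S_x$
and $S_n$ fixed unless we say otherwise.

\subsection{Lattices, entropies and estimators}

For a random vector $\Ab$ in $\R^N$, write $\|\Ab\|^2 = \E|\Ab|^2/N$ and
$$
D(\Ab) = \half \log 2\pi e \|\Ab\|^2 - \frac{1}{N} h(\Ab).
$$
This is the divergence per dimension of $\Ab$ from an iid zero-mean Gaussian
vector of the same energy, so $D(\Ab) \ge 0$.

Let $\Lambda$ be a lattice in $\R^N$ whose Voronoi region $\RR_V(\Lambda)$ has
volume $V(\Lambda)$. Apart from boundary points, this region is a convex body.
The representative of $\xb + \Lambda$ in it is written $\xb \bmod \Lambda$, and
its length is the distance from $\xb$ to $\Lambda$.

Throughout, $\Xb$ is uniform over $\RR_V(\Lambda)$, and $\Lambda$ is scaled so
that $\|\Xb\|^2 = S_x$. In terms of the normalized second moment
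$G(\Lambda) = S_x/V(\Lambda)^{2/N}$, the shaping loss is
$$
\delta = \delta(\Lambda) = \half \log 2\pi e G(\Lambda) = D(\Xb).
$$
A sequence of lattices is \emph{good for shaping} if $\delta \to 0$. Such
sequences exist, with $N \to \infty$ \cite{ZF96}. We use this fact only for the
counterexamples.

The linear MMSE estimator of $\Xb$ is $\alpha\Yb$, and its error
$\Eb = \alpha\Yb - \Xb$ has $\|\Eb\|^2 = S_e$. The true MMSE estimator is
$m(\Yb) = \E[\Xb \mid \Yb]$, with error energy $S_m = \|m(\Yb) - \Xb\|^2$. For
any measurable $f : \R^N \to \R^N$, let $\Eb_f = f(\Yb) - \Xb$ and
$S_{e,f} = \|\Eb_f\|^2$. By orthogonality,
\begin{equation} \label{pyth}
S_{e,f} = S_m + \|f(\Yb) - m(\Yb)\|^2 .
\end{equation}
We call $f$ \emph{asymptotically MMSE} if $\|f(\Yb) - m(\Yb)\| \to 0$.

\subsection{Mod-lattice capacity and MMSE estimation}

The system under study is shown in Figure 1.

\begin{center}
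$\Xb \longrightarrow \boxed{+\,\Nb} \xrightarrow{\ \Yb\ } \boxed{f}
\xrightarrow{\ f(\Yb)\ } \boxed{\mathrm{mod}\ \Lambda} \longrightarrow \Yb'$

\medskip
Figure 1. The receiver estimates, then reduces modulo $\Lambda$.
\end{center}

Let $\Eb_f' = \Eb_f \bmod \Lambda$. As in \cite{F03}, the mod-$\Lambda$
capacity is
$$
C(\Lambda, f) = \frac{1}{N}\left( h(\Xb) - h(\Eb_f') \right),
$$
which is the capacity of Figure 1 when it is used with dither.\footnote{With
data $\vb$ and a shared uniform dither $\Ub$, the input
$(\vb + \Ub) \bmod \Lambda$ is uniform for each $\vb$, and the receiver forms
$(\Yb' - \Ub) \bmod \Lambda = (\vb + \Eb_f') \bmod \Lambda$. Given $\vb$, this
has entropy $h(\Eb_f')$. Its unconditional entropy is at most
$\log V(\Lambda) = h(\Xb)$, with equality for uniform data.}
Forney's lower bound is the rate
$$
R(\Lambda, f) = C - \delta - \half \log \frac{S_{e,f}}{S_e}
= \frac{1}{N} h(\Xb) - \half \log 2\pi e S_{e,f}.
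$$
We begin by bounding the capacity from both sides at once.

\begin{theorem}[Two-sided bound]
For every $\Lambda$ and $f$,
$$
R(\Lambda, f) \le C(\Lambda, f) \le \frac{1}{N} I(\Xb; \Yb') \le C - D(\Yb).
$$
\end{theorem}
\emph{Proof}. We have $\|\Eb_f'\|^2 \le S_{e,f}$, and $\Yb'$ is a function of
$\Yb$, so
$$
\frac{N}{2} \log 2\pi e S_{e,f} \ge h(\Eb_f') \ge h(\Eb_f' \mid \Yb')
\ge h(\Eb_f' \mid \Yb).
$$
Given $\Yb'$, the map $\Xb \mapsto \Eb_f' = (\Yb' - \Xb) \bmod \Lambda$ is a
volume-preserving bijection of $\RR_V(\Lambda)$. The last two terms are
therefore $h(\Xb \mid \Yb')$ and $h(\Xb \mid \Yb)$. Subtract each term from
$h(\Xb)$, and note that $I(\Xb;\Yb) = h(\Yb) - h(\Nb) = N(C - D(\Yb))$.
\qed

\medskip
Taking $f(\Yb) = \alpha\Yb$ gives $C - \delta \le C(\Lambda, f) \le C$, which
is the sufficiency result of \cite{EZ04}. It also gives $D(\Yb) \le \delta$.
Since $\Yb$ does not depend on $f$, we have for every $f$
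\begin{equation} \label{out}
D(\Yb) \le \min\{\delta,\ C - R(\Lambda, f)\}.
\end{equation}

\textbf{Remark 1} (role of dither). The first inequality of the chain is the
maximum-entropy step of \cite{EZ04, F03}. The second shows, without dither or
the crypto lemma, that the undithered system under the power constraint $S_x$
has a capacity between $C(\Lambda, f)$ and $C$. Hence the lower bound, Theorem
3 and the counterexamples below hold for that capacity too.
\qed

\medskip
For the converse we must allow for $S_{e,f} < S_e$: a nonlinear estimator might
make up for a poor lattice. The next lemma rules this out. The only property of
the lattice that it uses is the convexity of $\RR_V(\Lambda)$.

\begin{lemma}[A Gaussian output forces a linear estimator]
$$
\|m(\Yb) - \alpha\Yb\|^2 = S_e - S_m \le 2 S_n \sqrt{D(\Yb)} .
$$
\end{lemma}
\emph{Proof}. The equality is (\ref{pyth}). Put $\eta = (S_e - S_m)/S_n \ge 0$,
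and let $p$ be the density of $\Yb$. Differentiating the Gaussian kernel under
the integral sign, we find that the noise estimate
$n(\yb) = \E[\Nb \mid \Yb = \yb]$ and its Jacobian matrix are
$$
n(\yb) = -S_n \nabla \log p(\yb), \qquad
H(\yb) = I - \mathrm{Cov}(\Xb \mid \Yb = \yb)/S_n .
$$
A convolution of log-concave densities is log-concave \cite{P73}, so $-\log p$
is convex. Thus the eigenvalues of $H$ lie in $[0,1]$, and
$\E[\mathrm{tr}\, H(\Yb)]/N = 1 - S_m/S_n = 1 - \alpha + \eta$.

For $t \ge 0$, let $\Tb = \Yb + t\, n(\Yb)$. This change of variables is the
gradient of a strictly convex function, so it is one-to-one. Since
$\log(1 + tx) \ge tx - t^2/2$ for $x \in [0,1]$,
$$
\frac{h(\Tb) - h(\Yb)}{N} = \frac{1}{N} \E \log\det (I + tH(\Yb))
\ge (1 - \alpha + \eta)\, t - \frac{t^2}{2}.
$$
Also $\Tb = \E[\Yb + t\Nb \mid \Yb]$, so
$\|\Tb\|^2 \le \|\Yb + t\Nb\|^2 = S_y + (2t + t^2) S_n$. As
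$S_n/S_y = 1 - \alpha$, this gives
$$
\half \log \frac{\|\Tb\|^2}{S_y} \le (1 - \alpha)\, t + \frac{t^2}{2}.
$$
Subtracting, $0 \le D(\Tb) \le D(\Yb) - \eta t + t^2$. The choice $t = \eta/2$
yields $\eta^2 \le 4 D(\Yb)$.
\qed

\medskip
Both directions now follow together. By (\ref{pyth}),
$$
C - R(\Lambda, f) = \delta
+ \half \log\left( 1 + \frac{\|f(\Yb) - m(\Yb)\|^2}{S_m} \right)
- \half \log \frac{S_e}{S_m}.
$$
Suppose that either $\delta \to 0$ or $R(\Lambda, f) \to C$. Then
$D(\Yb) \to 0$ by (\ref{out}), so $S_m \to S_e$ by Lemma 2, and the last term
vanishes in the limit. The other two terms on the right are nonnegative, so
their sum tends to zero if and only if each does. Since
$R(\Lambda, f) \le C(\Lambda, f) \le C$, we have proved:

\begin{theorem}[Conditions to approach $C$]
For fixed $S_x$ and $S_n$ and any sequence of pairs $(\Lambda, f)$, the
following are equivalent:
\begin{itemize}
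\item[(a)] $\log 2\pi e G(\Lambda) \to 0$, and $f$ is asymptotically MMSE;
\item[(b)] $R(\Lambda, f) \to C$;
\item[(c)] $C(\Lambda, f) \to C$, and $C(\Lambda, f) - R(\Lambda, f) \to 0$.
\end{itemize}
\end{theorem}

By Lemma 2 and (\ref{out}), the second condition in (a) may be replaced by
$\|f(\Yb) - \alpha\Yb\| \to 0$, or by $S_{e,f} \to S_e$.

\medskip
\textbf{Remark 2} (origins of Lemma 2). The formulas for $n$ and $H$ are those
of Tweedie and of Hatsell and Nolte; see \cite{DPS23}. The map
$\Yb \mapsto \Tb$ is one step of the heat flow viewed as a transport of mass,
in the spirit of \cite{JKO98}. It takes the place of de Bruijn's identity or
the I-MMSE relation \cite{GSV05}, which is used in \cite{CPW15} to show that
scalar inputs near capacity are nearly Gaussian. The lemma bounds a relative
Fisher information by a divergence, so it is a kind of reverse logarithmic
Sobolev inequality; see \cite{EL19} for another.
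\qed

\subsection{Two counterexamples}

The second condition in Theorem 3(c) cannot be dropped. At any fixed SNR, each
of the conditions in (a) can fail while $C(\Lambda, f) \to C$.

\medskip
1. \emph{The estimator need not be MMSE.} Take lattices that are good for
shaping. Choose $\cb \in \RR_V(\Lambda)$ with $|\cb|^2 \ge N S_x$, and let
$f(\Yb) = \alpha\Yb + \cb$. A translation modulo $\Lambda$ preserves entropy,
so $C(\Lambda, f)$ is the same as for $\alpha\Yb$ and tends to $C$. Yet
$f(\Yb)$ differs from $\alpha\Yb$ by energy at least $S_x$ per dimension, even
modulo $\Lambda$, while $\|m(\Yb) - \alpha\Yb\| \to 0$.

The offset need not be constant. If $\cb$ is added only when the first
coordinate of $\Yb$ is positive, then conditioning on that sign shows that
$h(\Eb_f') \le h(\Eb \bmod \Lambda) + \log 2$. Again $C(\Lambda, f) \to C$.

\medskip
2. \emph{The lattices need not be good for shaping.} Let
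$\Lambda = \Lambda_0 \times e^{-N}\Z$, where $\Lambda_0$ has dimension
$N - 1 \to \infty$ and $\delta(\Lambda_0) \to 0$. Scale $\Lambda_0$ so that
$\|\Xb\|^2 = S_x$. Its own energy per dimension $S_0$ then tends to $S_x$, and
$$
\delta(\Lambda) = \half \log 2\pi e S_x - \frac{\log V(\Lambda_0) - N}{N}
\to 1 .
$$
Take $f(\Yb) = \alpha\Yb$. The Voronoi region is a product, so
$h(\Xb) - h(\Eb_f')$ is a sum of contributions from the two factors. That of
the last coordinate is nonnegative, because the uniform distribution maximizes
entropy on an interval. Applying the lower bound of Theorem 1 to $\Lambda_0$,
we get
$$
C(\Lambda, f) \ge \frac{N-1}{N} \left( \half \log
\frac{S_0}{(1-\alpha)^2 S_0 + \alpha^2 S_n} - \delta(\Lambda_0) \right) \to C .
$$

\textbf{Remark 3} (the exact gap). The proof of Theorem 1 shows that
$h(\Xb) - h(\Eb_f' \mid \Yb) = N(C - D(\Yb))$. Hence, for all $\Lambda$ and
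$f$,
\begin{equation} \label{gap}
C - C(\Lambda, f) = D(\Yb) + \frac{1}{N} I(\Eb_f'; \Yb).
\end{equation}
Thus capacity is approached if and only if, per dimension, the output becomes
Gaussian and the reduced error becomes independent of it. The last term is a
modulo loss of the kind considered in \cite{Z14}.

This identity locates the two faults in the sketch in \cite{F03}. Its first
step requires $D(\Xb) \to 0$, where only $D(\Yb) \to 0$ is forced. Its second
step treats $R(\Lambda, f)$ as if it were $C(\Lambda, f)$.
\qed

\subsection{A converse for the capacity itself}

The second example relies on a fixed SNR, and the first on an offset that says
little about $\Yb$. Once we account for these two effects, the converse holds
with no assumption on $R(\Lambda, f)$.

\begin{theorem}[Corrected converse]
(a) For every lattice $\Lambda$,
$$
\sup_{S_n > 0}\ \inf_f\ \bigl( C - C(\Lambda, f) \bigr)
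= \half \log 2\pi e G(\Lambda).
$$
(b) Fix $S_n$, and let the lattices be good for shaping. Then
$C(\Lambda, f) \to C$ if and only if there are random vectors $\Wb$, jointly
distributed with $\Yb$, such that
$$
\frac{1}{N} I(\Wb; \Yb) \to 0 \quad \mbox{and} \quad
\| (f(\Yb) - \alpha\Yb - \Wb) \bmod \Lambda \| \to 0 .
$$
\end{theorem}

We use two standard facts. Divergence is jointly lower semicontinuous under
weak convergence \cite{P75}. Talagrand's inequality \cite{T96} says that if
$\Ab$ has divergence $Nd$ from an iid zero-mean Gaussian vector $\Ab^*$ of
variance $S$, then the two can be coupled so that $\|\Ab - \Ab^*\|^2 \le 2Sd$.

\medskip
\noindent\emph{Proof}. (a) By Theorem 1, the infimum lies between $D(\Yb)$ and
$\delta$. As $S_n \to 0$, semicontinuity gives
$\liminf D(\Yb) \ge D(\Xb) = \delta$.

(b) Write $g(\Yb) = f(\Yb) - \alpha\Yb$ and $\Db = (g(\Yb) - \Wb) \bmod
\Lambda$, so that $\Eb_f' \equiv \Eb + \Db + \Wb$ modulo $\Lambda$.

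Suppose that $\Wb$ is as stated. We may take it to be conditionally independent
of $\Xb$ given $\Yb$. Then
$$
h(\Eb_f') = h(\Eb_f' \mid \Wb) + I(\Eb_f'; \Wb)
\le \frac{N}{2} \log 2\pi e \|\Eb + \Db\|^2 + I(\Yb; \Wb).
$$
Since $\|\Eb + \Db\|^2 \to S_e$ and $\delta \to 0$, we get
$C(\Lambda, f) \to C$.

Conversely, suppose that $\eps = C - C(\Lambda, f) \to 0$. Given $\Eb_f'$, draw
a second, conditionally independent sample $(\tilde\Xb, \tilde\Yb)$ from the
conditional law of $(\Xb, \Yb)$.\footnote{This is the familiar ``copy'' device
for information inequalities; see \cite{ZY98}.} Put $\Wb = g(\tilde\Yb)$. By
data processing and (\ref{gap}),
\begin{equation} \label{copy}
I(\Yb; \Wb) \le I(\Xb, \Yb; \tilde\Yb) \le I(\Eb_f'; \tilde\Yb)
= I(\Eb_f'; \Yb) \le N\eps .
\end{equation}
It remains to show that $\|\Db\| \to 0$. The two samples have the same reduced
error, so $\Eb + \Db \equiv \alpha\tilde\Yb - \tilde\Xb$ modulo $\Lambda$.
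Hence
\begin{equation} \label{upper}
\|(\Eb + \Db) \bmod \Lambda\|^2 \le S_e .
\end{equation}

Next we replace $\Eb$ by a scaled uniform vector. Since $\Db$ is a function of
$(\Yb, \tilde\Yb)$, (\ref{copy}) gives
$$
h(\Eb \mid \Db) \ge h(\Xb \mid \Yb, \tilde\Yb) \ge h(\Xb) - NC - N\eps
= \frac{N}{2} \log 2\pi e S_e - N(\delta + \eps).
$$
So the conditional law of $\Eb$ given $\Db$ has average divergence at most
$N(\delta + \eps)$ from the iid Gaussian law of variance $S_e$. With
$\theta = \sqrt{S_e/S_x} < 1$, the law of $\theta\Xb$ has divergence $N\delta$
from the same Gaussian law. Apply Talagrand's inequality to both, conditionally
on $\Db$, and join the couplings. This produces a vector $\Ub$, uniform over
$\RR_V(\Lambda)$ and independent of $\Db$, with
\begin{equation} \label{couple}
\|\Eb - \theta\Ub\| \le 2\sqrt{2 S_e (\delta + \eps)} \to 0 .
\end{equation}

Finally, consider the identity
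$$
|\theta\ub + \vb|^2 = \theta |\ub + \vb|^2 + (1 - \theta)|\vb|^2
- \theta(1 - \theta)|\ub|^2 .
$$
Set $\ub = \Ub$, minimize over $\vb \in \Db + \Lambda$, and bound each term on
the right by its own minimum. Since $(\Ub + \Db) \bmod \Lambda$ is uniform,
taking expectations gives
$$
\|(\theta\Ub + \Db) \bmod \Lambda\|^2
\ge \theta S_x + (1 - \theta)\|\Db\|^2 - \theta(1 - \theta) S_x
= S_e + (1 - \theta)\|\Db\|^2 .
$$
The distance to $\Lambda$ is 1-Lipschitz, so by (\ref{upper}) and
(\ref{couple}) the left side is at most $S_e + o(1)$. Therefore
$\|\Db\| \to 0$.
\qed

{\footnotesize
\begin{thebibliography}{99}

\bibitem{CPW15} F. P. Calmon, Y. Polyanskiy and Y. Wu, ``Strong data processing
inequalities for input constrained additive noise channels,''
arXiv:1512.06429, 2015.

\bibitem{DPS23} A. Dytso, H. V. Poor and S. Shamai (Shitz), ``Conditional mean
estimation in Gaussian noise: A meta derivative identity with applications,''
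\emph{IEEE Trans. Inform. Theory}, vol. 69, 2023.

\bibitem{EL19} R. Eldan and M. Ledoux, ``A dimension-free reverse logarithmic
Sobolev inequality for low-complexity functions in Gaussian space,''
arXiv:1903.07093, 2019.

\bibitem{EZ04} U. Erez and R. Zamir, ``Achieving $\half\log(1+\mathrm{SNR})$ on
the AWGN channel with lattice encoding and decoding,'' \emph{IEEE Trans.
Inform. Theory}, vol. 50, pp. 2293--2314, 2004.

\bibitem{EZ08} U. Erez and R. Zamir, ``A simple extension of the mod-$\Lambda$
transformation,'' arXiv:0808.3959, 2008.

\bibitem{F03} G. D. Forney, Jr., ``On the role of MMSE estimation in
approaching the information-theoretic limits of linear Gaussian channels:
Shannon meets Wiener,'' \emph{Proc. 2003 Allerton Conf.}; arXiv:cs/0409053.

\bibitem{GSV05} D. Guo, S. Shamai (Shitz) and S. Verd\'u, ``Mutual information
and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans.
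Inform. Theory}, vol. 51, pp. 1261--1282, 2005.

\bibitem{JKO98} R. Jordan, D. Kinderlehrer and F. Otto, ``The variational
formulation of the Fokker--Planck equation,'' \emph{SIAM J. Math. Anal.},
vol. 29, pp. 1--17, 1998.

\bibitem{OE12} O. Ordentlich and U. Erez, ``A simple proof for the existence of
`good' pairs of nested lattices,'' arXiv:1209.5083, 2012.

\bibitem{P75} E. C. Posner, ``Random coding strategies for minimum entropy,''
\emph{IEEE Trans. Inform. Theory}, vol. 21, pp. 388--391, 1975.

\bibitem{P73} A. Pr\'ekopa, ``On logarithmic concave measures and functions,''
\emph{Acta Sci. Math. (Szeged)}, vol. 34, pp. 335--343, 1973.

\bibitem{T96} M. Talagrand, ``Transportation cost for Gaussian and other
product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, pp. 587--600, 1996.

\bibitem{Z14} R. Zamir, ``The modulo loss in lattice dirty-paper coding,''
conference paper, 2014.

\bibitem{ZF96} R. Zamir and M. Feder, ``On lattice quantization noise,''
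\emph{IEEE Trans. Inform. Theory}, vol. 42, pp. 1152--1159, 1996.

\bibitem{ZY98} Z. Zhang and R. W. Yeung, ``On characterization of entropy
function via information inequalities,'' \emph{IEEE Trans. Inform. Theory},
vol. 44, pp. 1440--1452, 1998.

\end{thebibliography}
}
\end{document}
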